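# Antithetic Densification of One Permutation Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved densification of Shrivastava and Li [20] produces $k$ minwise hashes of a set with $d$ elements in $O(d+k)$ time, but on sparse data its variance is far above that of $k$ independent permutations. The smallest published variance for high-dimensional sparse data is that of SuperMinHash [6]. It tends to one half of the variance of independent permutations and costs $O(d+k\log^2k)$ time.

We give a scheme that goes below one half in $O(d+k)$ expected time and keeps the collision probability exactly equal to the resemblance. For large $k$ and a constant $C$, its variance is at most $0.472$ times that of independent permutations, simultaneously for all union sizes $u$ between $C$ and $\sqrt{k/\log k}/C$. For all other $u$, this factor exceeds that of SuperMinHash by at most an arbitrarily small constant. With $O(d+k\log k)$ time the range extends to $\sqrt k/C$. No scheme can keep a constant gain when $u\gg\sqrt k$. For $\sqrt k\ll u\ll k^{3/4}$ and $k$ a prime square, we show that the best factor is $\frac12-(1+o(1))k/u^2$ among schemes that remain accurate at nearby union sizes.

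## 1 Introduction

Sparse binary vectors are commonly compared through the resemblance of their supports $S_1,S_2\subseteq\Omega=\{1,\dots,D\}$,
$$R=\frac{|S_1\cap S_2|}{u},\qquad u=|S_1\cup S_2|.$$
Random functions $\mathcal H_1,\dots,\mathcal H_k$ have the *LSH property* if $\Pr(\mathcal H_j(S_1)=\mathcal H_j(S_2))=R$ for every $j$ and all nonempty $S_1,S_2$. Such hashes support near neighbor search [8] and give the unbiased estimator
$$\hat R=\frac1k\sum_{j=1}^k\mathbf 1\{\mathcal H_j(S_1)=\mathcal H_j(S_2)\}.$$
Minwise hashing with independent permutations [1, 2] has variance $R(1-R)/k$. For $0<R<1$ we therefore measure accuracy by the *variance ratio*
$$\rho=\frac{k\operatorname{Var}(\hat R)}{R(1-R)}.$$

The main theorem of Shrivastava and Li [20, Theorem 5] lowers the variance that can be had with the LSH property at cost $O(d+k)$. Later schemes lowered it much further at a higher cost, down to $\rho\approx\frac12$. We show that one half can be beaten at the original cost, in expectation, over a polynomially wide range of set sizes.

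| Scheme | Time | $\rho$ for $1\ll u\ll\sqrt{k/\log k}$ |
|---|---|---|
| Independent permutations [1] | $O(dk)$ | $1$ |
| Improved densification [20] | $O(d+k)$ | $\sim k/(2u)$ |
| SuperMinHash [6] | $O(d+k\log^2k)$ expected | $\sim1/2$ |
| This paper | $O(d+k)$ expected | $\le0.472$ |

**Our Contributions:**

- We construct a scheme with the exact LSH property, expected time $O(d+k)$, and $\rho\le0.472$ for all $C\le u\le\sqrt{k/\log k}/C$. The scheme is not told $u$, and its ratio is never more than $\varepsilon$ above that of SuperMinHash (Theorems 1 and 2).
- We show that $\sqrt k$ is the threshold for beating one half. A variant with expected time $O(d+k\log k)$ keeps the bound $0.472$ up to $u=\sqrt k/C$. On a large universe, every scheme has $\rho\ge\frac12-3k/u^2$ for large $u$ (Theorems 2 and 3).
- We find the exact leading term, $k/u^2$, of the gain that remains above the threshold (Theorems 3 and 4).

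We use the usual model of fully random hashing. Arithmetic on words, comparison of random reals, and access to a random value attached to an element take unit time. Tables that do not depend on the data, $O(k\log k)$ words in all, are prepared once. We write $\log$ for $\log_2$.

## 2 Background

### 2.1 One Permutation Hashing and Densification

One permutation hashing [13] scatters the elements over $k$ bins and keeps the first element of each bin. Empty bins destroy the LSH property. Densification restores it by copying the nearest non-empty bin on the right [19], or on a randomly chosen side [20]. The variance of these two schemes need not vanish as $k\to\infty$ [18].

Shrivastava [18] and Mai et al. [16] removed this defect, with densification routines of expected cost $O(k^2)$ and $O(k\log k)$ respectively. Jia et al. [10] speed up densification by working both from the non-empty bins and from the empty ones. Re-randomization [12] and circulant permutations [14, 15] reduce the variance further. The gain of C-MinHash over independent permutations vanishes when $D\gg k$ [11].

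### 2.2 Letting Each Element Visit Many Bins

Dahlgaard, Knudsen and Thorup [5] throw every element into bins repeatedly and give priority to earlier rounds. They obtain Chernoff-type concentration in $O(d+k\log k)$ expected time.

In Ertl's SuperMinHash [6], each element assigns the ranks $0,\dots,k-1$ to the bins in uniformly random order, as in Latin hypercube sampling [17]. It reaches the bin of rank $r$ at time $(r+U)/k$, and each bin keeps its earliest element. Here and below, every $U$ is a fresh uniform variable on $[0,1]$. Ertl proved [6, Eqs. (6) and (7)] that the variance ratio is
$$\alpha(k,u)=1-\frac{\sum_{l=1}^{k-1}l^u\left((l+1)^u+(l-1)^u-2l^u\right)}{(k-1)^{u-1}k^u(u-1)}.\tag{1}$$

These two papers are the closest to ours, and we take the rounds and the ranks from them. Like them, we fill empty bins from the elements of the set, and not only from the stored minima.

## 3 Variance Analysis of Existing Schemes

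Suppose each bin $j$ has a random linear order on $\Omega$, and $\mathcal H_j(S)$ is the first element of $S$ in that order. Call $\mathcal H_j(S_1\cup S_2)$ the *winner* of bin $j$. Let $L$ be the number of bins won by a fixed element of the union. Let $p$ be the probability that two distinct, uniformly chosen bins have the same winner. All proofs are in the Appendix.

**Lemma 1.** *If the joint law of the orders is invariant under relabeling $\Omega$, then the LSH property holds, and $\rho$ depends on the two sets only through $u$:*
$$\rho(u)=\frac{u^2\operatorname{Var}L}{(u-1)k}=1+(k-1)\frac u{u-1}\Big(p-\frac1u\Big).$$

The corresponding probability in [20] is about $1.5/u$ on sparse data, which gives $\rho\sim k/(2u)$. A bounded ratio requires $p=1/u+O(1/k)$, so the constant is decided by the term of order $1/k$. For SuperMinHash this term is described by the decreasing function
$$\psi(\lambda)=\frac{\tanh(\lambda/2)}\lambda\le\frac12.$$

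**Lemma 2.** *As $k\to\infty$, uniformly in $u\ge2$,*
$$\alpha(k,u)=1-\psi(u/k)-\frac1{4u-2}+o(1).$$

In particular $\alpha\to\frac12$ whenever $1\ll u\ll k$.

## 4 Intuition for the Antithetic Scheme

Let the elements draw their times independently, each time being uniform on $[0,1]$. For two bins, let $F(s,t)$ be the probability that an element reaches the first by time $s$ and the second by time $t$. The two bins have the same winner with probability
$$u\int\big(1-s-t+F(s,t)\big)^{u-1}\,dF(s,t).\tag{2}$$
The use of ranks fixes the average of $dF$ over all pairs of bins. It does not fix the term $F$ inside the power, which is the chance that one rival precedes an element in *both* bins. SuperMinHash has $F\approx st$. We want a rival that is earlier in one bin to be later in the other.

Parabolas do this. If $P(w)=a+bw+cw^2$ passes through $(w,y)$ and $(w',y')$, then
$$P'(w)+P'(w')=2\,\frac{y-y'}{w-w'}.\tag{3}$$
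The right side does not depend on the parabola.

Let $k=n^2$ for an odd prime $n$, and identify the bins with $\mathbb F_n^2$. Each element draws a uniform parabola with $c\neq0$ and gives the bin $(w,P(w))$ the rank $P'(w)\in\{0,\dots,n-1\}$. The other bins receive the ranks $n,\dots,k-1$ in uniformly random order, and rank $r$ has time $(r+U)/k$. Call this scheme $\mathcal H^{\rm par}$. By (3), when two parabolas share two bins, a smaller rank in one forces a larger rank in the other, unless the sum wraps around modulo $n$.

This is a form of antithetic sampling [7], built on polynomial hashing in the style of [4]. Min-max hashing [9] gives each hash one antithetic partner by reading a permutation from both ends. Here each bin has $n^2-n$ partners, yet whether an element's parabola passes through a bin is independent of whether it passes through a given partner.

Two obstacles remain. First, a plane of side $n$ gives a constant gain only when $u$ is comparable to $n$, so we need planes of all scales. Second, throwing elements until no bin is empty costs $k\log k$. We will make the parabolas in nearby planes close translates of each other, so that an empty bin can find its candidates by a short search. The switch from throwing to searching is in the spirit of [10].

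## 5 The Antithetic Densification Scheme

The scheme is a sequence of independent *stages*. A stage has $K\ge k$ *cells*. Each element throws *darts* at distinct cells, and each dart has a time. Given the randomness shared by all elements, the elements act independently and with the same law. An element hits any given cell with a probability $h$ that depends only on the stage, at a time uniform on $[0,h]$.

In the first stage the cells are the bins. In each later stage the bins are attached to cells by a shared, uniformly random injection. For bin $j$, take the first stage in which its cell is hit by an element of $S$. The hash value is the element of $S$ that hits the cell earliest in that stage.

Fix $0<\eta\le1/36$ and put $Z=\lceil1/\eta\rceil$.

**The first stage.** Let $B=2Z+1$, $T=\lfloor\log_Bk\rfloor$ and $M=2^T$, so that $M\le k^{1/6}$. An element throws darts $0,\dots,M-1$ into the bins $\mathbb Z_k$. Dart $0$ lands in a uniform bin. For $2^i\le r<2^{i+1}$,
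$$\operatorname{bin}(r)=\operatorname{bin}(r-2^i)+o_rB^i\pmod k,$$
where the $o_r$ are independent and uniform on $\{1,\dots,Z\}$. Dart $r$ has rank $r$ and time $(r+U)/k$, so $h=M/k$.

The displacement of dart $r$ from dart $0$ is less than $k$, and its nonzero digits in base $B$ are at the nonzero bits of $r$. Hence the darts land in distinct bins. Dart $0$ alone is one permutation hashing, and all later darts only fill its empty bins.

**A parabola stage.** Its parameters are an odd prime $n$ and integers $m\ge1$, $H\ge0$ with $Z^H\le\sqrt n$. Put $q=nm$ and $h=1/q$.

A *cluster* consists of $2^H$ *sheets*, indexed by the leaves $v$ of a complete binary tree of height $H$. Its cells are the tuples $(v,w,y,e)$ with $w,y\in\mathbb F_n$ and $1\le e\le m$. The $q$ cells with the same $(v,w)$ form a *column*. The stage uses the least number of independent clusters that provides $k$ cells. Each sheet has a shared, uniformly random affine bijection $\sigma_v$ of $\mathbb F_n$, independent of the others.

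In each cluster, an element draws the following values independently and uniformly:

- $a,b\in\mathbb F_n$ and $c\in\mathbb F_n\setminus\{0\}$;
- $e_w\in\{1,\dots,m\}$ for each $w$;
- an offset in $\{0,\dots,Z^{i+1}-1\}$ for each node of height $i<H$, where leaves have height $0$.

For a node $\nu$, let $a_\nu$ be $a$ plus the offsets on the path from the root to $\nu$, inclusive. In column $(v,w)$ the element hits the cell
$$(v,\ w,\ a_v+bw+cw^2,\ e_w)$$
with rank $r=\sigma_v(b+2cw)\in\{0,\dots,n-1\}$, at time $h(r+U)/n$.

**The last stage.** Let $K$ be the least prime that is at least $k$. An element draws a uniform affine bijection $r(\cdot)$ of $\mathbb F_K$ and hits every cell $y$, at time $(r(y)+U)/K$. Here $h=1$.

**The schedule.** Choose a constant $Q_{\min}\ge\eta^{-2}$ such that, for all $Q\ge Q_{\min}$, the interval $[Q,(1+\eta)Q]$ contains a prime and $Z^{\lceil\log\log Q\rceil}\le\sqrt Q$. Draw a shared uniform $\theta\in[0,1]$ and put
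$$Q_{\max}=\sqrt{\frac{\eta k}{12\log k}},\qquad Q_i=12^{\theta-i}\,\frac kM.$$
The first stage is stage $0$. For each $i=1,\dots,\ell$ with $Q_i\ge Q_{\min}$, stage $i$ is a parabola stage with
$$n_i=\text{the least prime}\ge\min\{Q_i,\ Q_{\max}^2/Q_i\},\qquad m_i=\lceil Q_i/n_i\rceil,\qquad H_i=\lceil\log\log q_i\rceil.$$
The last stage is stage $\ell+1$. The stages are independent given $\theta$.

This defines $\mathcal H^\star$. The variant $\mathcal H^\circ$ is the same except that $Q_{\max}=\sqrt{\eta k/6}$ and every $H_i=0$.

**Theorem 1.** *For fixed $\eta$ and all large $k$, both schemes are well defined and have the LSH property. For every set of $d$ elements, the $k$ values of $\mathcal H^\star$ can be computed in expected time $O(d+k)$, and those of $\mathcal H^\circ$ in expected time $O(d+k\log k)$. The constants depend only on $\eta$.*

## 6 Variance Analysis of the Antithetic Scheme

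Except in running times, the constants in $O(\cdot)$ are absolute. In this section $o(1)$ refers to $k\to\infty$ with $\eta$ fixed, uniformly in $u$ and $\theta$.

Fix $\theta$. Run stage $i$ alone on the union, and choose two distinct cells uniformly at random. Define
$$\xi_i=\Pr(\text{both are hit and have the same winner})-\frac1u\Pr(\text{both are hit}).$$
Let $\pi_i$ be the probability that two distinct random bins are both still empty when stage $i$ begins.

**Lemma 3.**
$$p-\frac1u=\sum_{i=0}^{\ell+1}\pi_i\xi_i,\qquad\prod_{j<i}(1-2h_j)^u\le\pi_i\le\prod_{j<i}(1-h_j)^u.$$

The first stage loses almost nothing against SuperMinHash, although its darts stay close together.

**Lemma 4.**
$$(k-1)\xi_0\le-(1-e^{-2uh_0})\,\psi(u/k)+O(1/Z)+o(1).$$

A parabola stage gains an extra term, given by
$$g(\lambda)=\Big(\frac{1-e^{-\lambda}}\lambda\Big)^2-e^{-\lambda}.$$
Since $(1-e^{-\lambda})/\lambda=\int_0^1e^{-\lambda s}ds\in[e^{-\lambda/2},1]$, we have $0\le g(\lambda)\le\lambda$ and $|g'|\le2$.

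**Lemma 5.** *For a parabola stage with $K$ cells and $\lambda=u/q$,*
$$(K-1)\xi\le-\frac{1-e^{-2\lambda}}2-\frac{g(\lambda)}m+O\Big(\frac{\lambda^2}Z+\frac{(1+\lambda)^3}{\sqrt n}\Big).$$

Summed over the stages, the first terms recover the gain of SuperMinHash. The second terms add up to
$$\gamma=\frac1{\ln12}\left(\ln13+\frac32-\frac{288\ln24-169\ln13+2\ln2}{121}\right)=0.02883\ldots$$
This gives our main result.

**Theorem 2.** *For every $\varepsilon>0$ there are $\eta$ and $C$ such that, for all $k\ge C$ and every $D$, the linear-time scheme $\mathcal H^\star$ satisfies*
$$\operatorname{Var}(\hat R)\le\big(\alpha(k,u)+\varepsilon\big)\frac{R(1-R)}k\qquad\text{for all }u\ge2,$$
$$\operatorname{Var}(\hat R)\le\Big(\frac12-\gamma+\varepsilon\Big)\frac{R(1-R)}k\qquad\text{for }C\le u\le\frac1C\sqrt{\frac k{\log k}}.$$
*The scheme $\mathcal H^\circ$ satisfies both bounds, the second for $C\le u\le\sqrt k/C$. For $\varepsilon=0.0008$, the second factor is below $0.472$.*

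## 7 Comparison with the Best Possible Variance

For an arbitrary scheme with the LSH property, let $\rho(u)$ be the ratio averaged over all relabelings of a pair with union size $u$. A lower bound on this average also holds for at least one such pair. The proof below starts from the observation of Broder and Mitzenmacher [3] that every such scheme comes from permutations.

**Theorem 3.** *Consider any scheme with the LSH property, and let $D\ge u^6$.*

1. *If $u$ exceeds an absolute constant, then $\rho(u)\ge\frac12-3k/u^2$.*
2. *Let $k\to\infty$ with $\sqrt k\le u=o(k)$. If $\rho(u')$ stays bounded for $u/2\le u'\le u$, then $\rho(u)\ge\frac12-(1+o(1))k/u^2$.*

By part 1, the range of $\mathcal H^\circ$ in Theorem 2 is optimal up to a constant factor, and that of $\mathcal H^\star$ up to $O(\sqrt{\log k})$. The hypothesis of part 2 holds, for example, for every scheme that is never worse than independent permutations. A single plane of parabolas attains this bound.

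**Theorem 4.** *Let $k$ be the square of an odd prime. For $\sqrt k\le u\le k$, the scheme $\mathcal H^{\rm par}$ has*
$$\rho(u)\le\frac12-\frac k{u^2}+O\Big(\frac k{u^2}e^{-u/(4\sqrt k)}+\frac{u^2}{k^2}+\frac1{\sqrt k}\Big).$$
*Hence for $\sqrt k\ll u\ll k^{3/4}$, the least ratio among the schemes of Theorem 3(2) is $\frac12-(1+o(1))k/u^2$.*

## 8 Conclusion

Ranking bins by the slope of a random parabola lowers the variance of minwise hashing below the one-half level of SuperMinHash. This is compatible with the exact LSH property and with $O(d+k)$ expected time. A constant gain is possible up to union sizes of order $\sqrt k$ and no further.

The results are asymptotic, the constants are large, and we have not run experiments. We do not claim that $0.472$ is the best constant below the threshold. We also leave open whether the factor $\sqrt{\log k}$ can be removed in linear time.

## A Proofs

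### A.1 Proof of Lemma 1

Bin $j$ gives a collision exactly when its winner lies in $S_1\cap S_2$. The winner is uniform on the union, so the LSH property holds.

The numbers $L_x$ of bins won by the elements of the union are exchangeable and sum to $k$. Any two therefore have covariance $-\operatorname{Var}L/(u-1)$. Since $k\hat R$ is a sum of $Ru$ of them,
$$k^2\operatorname{Var}\hat R=R(1-R)\frac{u^2}{u-1}\operatorname{Var}L.$$
The second formula follows from $\mathbb EL=k/u$ and $u\,\mathbb EL^2=k+k(k-1)p$. ∎

### A.2 Proof of Lemma 2

It suffices to consider sequences along which $u/k\to\lambda\in[0,\infty]$. Let $\Delta_l=(l+1)^u+(l-1)^u-2l^u$. By (1),
$$1-\alpha=\frac{k-1}{u-1}\sum_{l=1}^{k-1}\Big(\frac l{k-1}\Big)^u\frac{\Delta_l}{k^u}.$$

If $\lambda=0$, use $(l-1)^{u-2}\le\Delta_l/(u(u-1))\le(l+1)^{u-2}$ and compare with an integral. This gives $1-\alpha=(1+o(1))\,u/(2u-1)$, and $u/(2u-1)=\frac12+\frac1{4u-2}$.

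If $0<\lambda<\infty$, the term $l=k-1-i$ tends to $e^{-2i\lambda}(1-e^{-\lambda})^2$ and is at most $2e^{-iu/k}$. By dominated convergence, $1-\alpha\to\psi(\lambda)$.

If $\lambda=\infty$, then $\sum_l\Delta_l\le k^u$ gives $0\le1-\alpha\le(k-1)/(u-1)\to0$. ∎

### A.3 Proof of Theorem 1

**The parameters.** By Bertrand's postulate, $Q_i\le q_i\le3Q_i$ and $n_iq_i\le6Q_{\max}^2$. In $\mathcal H^\star$ we also have $\log q_i\le2^{H_i}\le2\log k$. So in both schemes a cluster has at most $\eta k$ cells, and every stage has
$$k\le K\le(1+\eta)k.$$

If $Q_i\le Q_{\max}$, then $m_i=1$ and $q_i=n_i\le(1+\eta)Q_i$, and $Z^{H_i}\le\sqrt{n_i}$ by the choice of $Q_{\min}$. Otherwise $n_i\ge\eta M/(12\log k)$. This grows like a power of $k$ while $Z^{H_i}$ is polylogarithmic, so $Z^{H_i}\le\sqrt{n_i}$ holds for large $k$.

Summing geometric series on both sides of $Q_{\max}$, and comparing consecutive stages, gives for large $k$
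$$\sum_{i=1}^\ell n_i^{-1/2}=O(\eta),\qquad\sum_{i=0}^\ell h_i\le\frac\eta4,\qquad h_i\le36h_{i-1}\quad(1\le i\le\ell).\tag{4}$$
Also $q_{i+1}\le q_i/4$. Hence for fixed $\kappa,\kappa'>0$, uniformly in $x>0$,
$$\sum_{i=1}^\ell(x/q_i)^\kappa e^{-\kappa'x/q_i}=O_{\kappa,\kappa'}(1).\tag{5}$$

Each bin orders the elements by stage and then by time, and the elements are exchangeable. The LSH property follows from Lemma 1.

For the running time, we keep a list of the empty bins and treat the stages in order.

**The first stage.** Let $i_0$ be the least $i\ge0$ with $d2^i\ge k$, or $T$ if that is smaller. Throw the first $2^{i_0}$ darts of each element and store them in lists by bin. This costs $O(d+k)$.

If $i_0<T$, put $\lambda=d2^{i_0}/k\ge1$. For $j=1,\dots,T-i_0$, consider each bin missed by all darts of rank below $2^{i_0+j-1}$. A dart $r<2^{i_0+j}$ is displaced from dart $r\bmod2^{i_0}$ by $yB^{i_0}$, for some $0\le y<B^j$. So we find all such darts in the bin by scanning $B^j$ lists and generating the $2^j$ descendants of each dart found.

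The lists contain $\lambda B^j$ darts in expectation. Whatever one element does, the other $d-1$ leave the bin empty with probability at most $e^{1-\lambda2^{j-1}}$. The expected cost per bin is therefore
$$O\Big(\sum_{j\ge1}\lambda(2B)^je^{-\lambda2^{j-1}}\Big)=O(1).$$

**The parabola stages.** Put $\lambda=d/q$. By (4), a bin is empty at the start of the stage with probability at most $e^{-\lambda/36}$. This event is independent of the stage itself. There are three cases.

*Case $\lambda\le1$.* Throw all $K\lambda$ darts. These costs are geometric and sum to $O(k)$.

*Case $1<\lambda\le144\ln q$.* Let $j=\min\{H,\lceil2\log\lambda\rceil\}$. For each node $\nu$ of height $j$ and each $w$, distribute the elements into $q$ lists according to $(a_\nu+bw+cw^2,\,e_w)$. This costs $O(K\lambda2^{-j})$.

In $\mathcal H^\star$ we have $\lambda2^{-j}\le1/\lambda+\lambda/\log q$. Both terms are bounded in this case, and each changes monotonically by a factor of at least $4$ per stage. The total is $O(k)$. In $\mathcal H^\circ$ we have $j=0$, and the total is $O(k\log k)$.

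For a leaf $v$ below $\nu$, the offsets in $a_v-a_\nu$ sum to less than $2Z^j$. An empty bin therefore finds every element that hits its cell by scanning at most $2Z^j$ lists. Each list has expected length $\lambda$, and each test costs $O(1+j)$. The cost per empty bin is polynomial in $\lambda$, so by (5) all searches together cost $O(k)$.

*Case $\lambda>144\ln q$.* For each empty bin, test all elements. This costs $O((1+H)d)=O(q^2\lambda)=O(\lambda e^{\lambda/72})$. By (5) the expected total is $O(k)$.

**The last stage.** Since $q_\ell\le36Q_{\min}$, a bin is still empty with probability at most $e^{-d/(36Q_{\min})}$. Testing all $d$ elements for each empty bin costs $O(k)$ in expectation. ∎

### A.4 Proof of Lemma 3

Choose two distinct bins uniformly. Because of the random injections, their pairs of cells in the different stages are uniform and independent. So $\pi_i$ is the product, over the earlier stages, of the probability that neither cell is hit. That probability lies between $(1-2h)^u$ and $(1-h)^u$.

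Suppose the two bins are filled in different stages. Given the earlier winner, the later winner is uniform on the union, so they agree with probability exactly $1/u$. The event that both are filled in stage $i$ contributes $\pi_i\xi_i$ to $p-1/u$. ∎

### A.5 Proof of Lemma 4

Write $h=h_0$, $z=1-s-t$ and $\bar s=\max(s,t)$. For bins $j\ne l$, define $F=F_{jl}$ as in Section 4. The probability that both are hit and have the same winner is (2), integrated over $[0,h]^2$. Since $z+F\le1-\bar s$, the mean value theorem gives
$$(z+F)^{u-1}\le z_+^{u-1}+uF\,(1-\bar s)^{u-2},\tag{6}$$
where $z_+=\max(z,0)$. Here $z\ge0$.

**The second term of (6).** We first show that two elements rarely share two bins.

For darts $r_1\ne r_2$, let $\Lambda$ be the set of bit positions that are set in $r_1$ or $r_2$ and are not below the lowest position where the two differ. Then
$$\operatorname{bin}(r_1)-\operatorname{bin}(r_2)=\sum_{b\in\Lambda}\delta_bB^b.$$
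Each $\delta_b$ is either one of the variables $o_r$, up to sign, or the difference of two different ones. So the $\delta_b$ are independent, satisfy $|\delta_b|\le Z$, and take no value with probability above $1/Z$.

Take two darts of another element, with set $\Lambda'$. Since $B>2Z$ and $B^T\le k$, the two displacements agree modulo $k$ only if they agree in every digit. The starting bins are uniform and independent. So the two pairs of darts land in the same ordered pair of bins with probability at most
$$k^{-1}Z^{-|\Lambda\cup\Lambda'|}\le k^{-1}Z^{-|\Lambda|/2}Z^{-|\Lambda'|/2}.$$

At most $2^{\min\Lambda}3^{|\Lambda|}$ ordered pairs of darts have a given $\Lambda$. Put $\zeta=3/\sqrt Z\le\frac12$. The sum of $Z^{-|\Lambda|/2}$ over pairs of darts below $2^i$ is at most
$$\sum_{b<i}2^b\zeta(1+\zeta)^{i-1-b}\le2\zeta\,2^i.$$
For $1/k<\tau\le h$, choose $i$ with $k\tau\le2^i<2k\tau$. We obtain
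$$\frac1k\sum_{j\ne l}F_{jl}(\tau,\tau)^2\le\frac{(2\zeta2^i)^2}{k^2}\le\frac{144\,\tau^2}Z.$$
For $\tau\le1/k$ the left side is zero.

So the measure $k^{-1}\sum_{j\ne l}F_{jl}\,dF_{jl}$ on $[0,h]^2$ gives $\{\bar s\le\tau\}$ mass at most $144\tau^2/Z$, for every $\tau\ge0$. Since $(1-\bar s)^{u-2}\le4e^{-u\bar s}$, the second term of (6) contributes to $(k-1)\xi_0$ at most
$$4u^2\int_0^\infty ue^{-u\tau}\,\frac{144\tau^2}Z\,d\tau=O(1/Z).$$

**The remaining terms.** Let $\mathcal D\subseteq[0,h]^2$ be the set of pairs of times with equal rank. The measure $\sum_{j\ne l}dF_{jl}$ has density $k^2$ off $\mathcal D$ and vanishes on $\mathcal D$. Two bins are both hit with probability at least
$$1-2(1-h)^u+(1-2h)^u=u(u-1)\iint_{[0,h]^2}z^{u-2}.$$
Since $ukz-(k-1)(u-1)\le k+u$, it follows that
$$(k-1)\xi_0\le(k+u)\iint_{[0,h]^2}z^{u-2}-uk\iint_{\mathcal D}z^{u-1}+O(1/Z).$$
The first integral is at most $\min\{h^2,2/u^2\}$. So the first term is at most $kh^2+2h=o(1)$.

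For the second term we use
$$(1-y)_+^{u-1}\ge e^{-uy}(1-uy^2)\qquad(y\ge0),\tag{7}$$
which follows from $(1-y)e^y\ge1-y^2$ on $[0,1]$. With $y=s+t$ we have $uy^2e^{-uy}\le2he^{-us/2}$. So replacing $z^{u-1}$ by $e^{-u(s+t)}$ costs at most $4h$. Finally, a geometric sum over the ranks gives
$$uk\iint_{\mathcal D}e^{-u(s+t)}=(1-e^{-2uh})\,\psi(u/k).\tag{8}$$
∎

### A.6 Proof of Lemma 5

For two cells, let $\mu$ be the probability that an element hits both. It does not depend on the maps $\sigma_v$. Both cells are hit by the union with probability
$$\beta(\mu)=1-2(1-h)^u+(1-2h+\mu)^u,$$
which is convex in $\mu$. Let $A$ be the probability that both are hit and have the same winner.

Condition two elements $x,x'$ on hitting both cells. Let $s,t$ be the times of $x$, let $z=1-s-t$, and let $W$ be the event that $x'$ precedes $x$ in both cells. Expectations below include the $\sigma_v$. In (2) we have $F(s,t)=\mu\Pr(W\mid x,\sigma)$, so Taylor's theorem gives
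$$A=u\mu\,\mathbb Ez^{u-1}+u(u-1)\mu^2J+O(u^3\mu^3),\qquad J=\mathbb E[z^{u-2}\mathbf 1_W],\tag{9}$$
and also
$$u\mu\,\mathbb Ez^{u-1}\le A\le u\mu\,\mathbb Ez^{u-1}+u^2\mu^2.\tag{10}$$

Let $I$, $J_0$, $A_0$ be the values of $\mathbb Ez^{u-1}$, $J$, $A$ for two independent cells. Then $\mu=h^2$, the four times are independent and uniform on $[0,h]$, and $A_0=\beta(h^2)/u$.

Fix a first cell $(v,w,y,e)$. It suffices to bound the sum of $A-\beta(\mu)/u$ over all other cells $(v',w',y',e')$. Cells in other clusters contribute zero. Four cases remain.

**Case 1: the same column.** Here $A=0$ and $\beta(0)\ge u(u-1)h^2I$. The $q-1$ cells contribute at most
$$-(q-1)(u-1)h^2I\le-\lambda I+(1+\lambda)h.$$

**Case 2: $v'\ne v$ and $w'=w$.** Let the lowest common ancestor of $v$ and $v'$ have height $i$. Then $a_v-a_{v'}$ contains an independent offset that is uniform on $Z^i$ distinct residues, so $\mu\le hZ^{-i}$. The values of $\mu$ over the column $(v',w)$ sum to $h$. Since $\sigma_v$ and $\sigma_{v'}$ are independent, $\mathbb Ez^{u-1}=I$.

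By (10), the sum of $A$ over this column is at most $\lambda I+\lambda^2Z^{-i}$. By convexity and (10), the sum of $\beta(\mu)/u$ is at least $qA_0\ge\lambda I$. There are $2^{i-1}$ such sheets $v'$, so this case contributes at most $\lambda^2/(Z-2)$.

In the last two cases $w'\ne w$. Given $c$ and the offsets, exactly one pair $(a,b)$ produces the positions $y$ and $y'$. So $\mu=h^2$, and conditioning on the hits does not change the law of $c$ and the offsets. The slopes $b+2cw$ and $b+2cw'$ then equal
$$\kappa+c(w-w')\quad\text{and}\quad\kappa-c(w-w'),\qquad\kappa=\frac{y-y'-(a_v-a_{v'})}{w-w'}.\tag{11}$$

**Case 3: $v'\ne v$ and $w'\ne w$.** Again $\mathbb Ez^{u-1}=I$. By (11), $x$ and $x'$ have the same slope in a given cell with probability at most $1/(n-1)$. If their slopes differ in both cells, the maps $\sigma_v,\sigma_{v'}$ produce two independent uniform pairs of distinct ranks. Hence $J=J_0+O(1/n)$.

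By (9), each cell contributes $O(u^2h^4/n+u^3h^6)$. There are at most $2^Hnq\le\sqrt n\,q^2$ such cells. The total is $O((1+\lambda)^3/\sqrt n)$.

**Case 4: $v'=v$ and $w'\ne w$.** There are $(n-1)q$ such cells, and now $\kappa$ is a constant. By (11), the ranks of $x$ are $\kappa_1\pm c_1$ and those of $x'$ are $\kappa_1\pm c_2$, modulo $n$. Here $\kappa_1=\sigma_v(\kappa)$ is uniform, $c_1$ and $c_2$ are uniform and nonzero, and the three are independent.

We use below that $z^{u-1}$ and $z^{u-2}$ both equal $e^{-u(s+t)}+O((1+\lambda)h)$, and that $h\le1/n$.

The ranks of $x$ form a uniform pair of distinct values. Let $I_=$ be the mean of $z^{u-1}$ when the two ranks are equal and uniform. Then $(n-1)\mathbb Ez^{u-1}=nI-I_=$. So, relative to $A_0$, the first terms of (9) contribute in total
$$\lambda(I-I_=)=\lambda I-\frac{1-e^{-2\lambda}}2+O\Big(\frac{(1+\lambda)^2}n\Big).$$

For the second terms, write the ranks of $x$ as $(r,r')$ and those of $x'$ as $(r-\delta,\,r'+\delta)$. The triple $(r,r',\delta)$ is within total variation distance $2/n$ of uniform on $\mathbb F_n^3$. For $1\le\delta<n$, the event $W$ holds exactly when $\delta\le r$ and $r'+\delta\ge n$.

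Put $\phi=(1-e^{-\lambda})/\lambda$. Replacing sums by integrals gives, up to errors $O((1+\lambda)/n)$,
$$J=\int_0^1\Big(\int_\delta^1e^{-\lambda s}ds\Big)\Big(\int_{1-\delta}^1e^{-\lambda t}dt\Big)d\delta=\frac{e^{-\lambda}-2\phi e^{-\lambda}+e^{-2\lambda}}{\lambda^2},$$
$$J_0=\Big(\int_0^1se^{-\lambda s}ds\Big)^2=\frac{(\phi-e^{-\lambda})^2}{\lambda^2}.$$
These two integrals lie in $[0,1]$, and their difference is $-g(\lambda)/\lambda^2$. So the second terms of (9) contribute
$$(n-1)q\,u(u-1)h^4(J-J_0)=-\frac{g(\lambda)}m+O\Big(\frac{(1+\lambda)^3}n\Big).$$
The remainders in (9) contribute $O(\lambda^3/n)$.

Add the four cases. The terms $\lambda I$ from Cases 1 and 4 cancel, and the lemma follows. ∎

### A.7 Proof of Theorem 2

By Lemma 1, $\rho$ is the average over $\theta$ of its conditional values. Fix $\theta$, and put $\lambda_i=uh_i$ and $\tau_i=\sum_{j<i}\lambda_j$. Lemma 3 and (4) give
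$$e^{-2\tau_i}-\eta e^{-\tau_i}\le e^{-2(1+\eta)\tau_i}\le\pi_i\le e^{-\tau_i},\tag{12}$$
and $\tau_i\ge\lambda_i/36$ for $1\le i\le\ell$.

In the last stage, the times of an element in two cells have the same law as in SuperMinHash with $K$ bins. By Lemmas 1 and 2, and since $\psi$ is decreasing,
$$(K-1)\frac u{u-1}\xi_{\ell+1}=\alpha(K,u)-1\le-\psi(u/k)-\frac1{4u-2}+o(1).$$

Insert this bound and Lemmas 4 and 5 into
$$\rho=1+\frac u{u-1}\sum_i\pi_i(k-1)\xi_i.$$
We have $1\le u/(u-1)\le2$, and $1-2\eta\le(k-1)/(K-1)\le1$ in every stage. By (4), (5) and (12), the error terms of Lemma 5 sum to $O(\eta)$. Its main terms lie in $[-2\lambda_i,0]$. So by (5) and (12), replacing their weights $\pi_i(k-1)/(K-1)$ by $e^{-2\tau_i}$ also costs $O(\eta)$.

The terms $e^{-2\tau_i}(1-e^{-2\lambda_i})$ telescope. For large $k$ we obtain
$$\rho\le1-(1-e^{-2\tau_1})\psi(u/k)-\frac{e^{-2\tau_1}-e^{-2\tau_{\ell+1}}}2-e^{-2\tau_{\ell+1}}\Big(\psi(u/k)+\frac1{4u-2}\Big)-\Gamma+O(\eta),$$
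where
$$\Gamma=\sum_{i:\ Q_{\min}\le Q_i\le Q_{\max}}e^{-2\tau_i}g(\lambda_i)\ge0.$$
Now $\psi\le\frac12$, and $(1-e^{-2\tau_{\ell+1}})/(4u-2)\le\sum_{i\le\ell}h_i\le\eta$. By Lemma 2,
$$\rho\le\alpha(k,u)-\Gamma+O(\eta).\tag{13}$$
This proves the first bound.

Now suppose $Q_{\min}/\eta\le u\le\eta Q_{\max}$, and put $y_i=u/Q_i$. For the stages in $\Gamma$ we have $y_i/(1+\eta)\le\lambda_i\le y_i$, so $g(\lambda_i)\ge g(y_i)-2\eta y_i$. Also
$$\tau_i\le\frac{uM}k+\sum_{j\ge1}12^{-j}y_i=\frac{y_i}{11}+o(1).$$
Hence $\Gamma\ge\sum_ie^{-2y_i/11}g(y_i)-O(\eta)$.

The numbers $\ln y_i$ form a uniformly shifted progression with step $\ln12$. Averaging over $\theta$ gives
$$\mathbb E\Gamma\ge\frac1{\ln12}\int_{u/Q_{\max}}^{u/Q_{\min}}e^{-2y/11}g(y)\frac{dy}y-O(\eta).$$
The range of integration contains $[\eta,1/\eta]$, and $g(y)\le y$. Extending the range to $(0,\infty)$ therefore changes the integral by $O(\eta)$.

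Let $V,V'$ be independent and uniform on $[1,12]$. With $y=11\tau$,
$$e^{-2\tau}g(11\tau)=\mathbb E\,e^{-\tau(V+V')}-e^{-13\tau}.$$
By Frullani's formula, the integral over $(0,\infty)$ equals $\ln13-\mathbb E\ln(V+V')$. Integrating twice,
$$\mathbb E\ln(V+V')=\frac{288\ln24-169\ln13+2\ln2}{121}-\frac32.$$
Thus $\mathbb E\Gamma\ge\gamma-O(\eta)$.

Since $u\le\sqrt k$, Lemma 2 gives $\alpha\le\frac12+o(1)$. So (13) yields $\rho\le\frac12-\gamma+O(\eta)$. Choose $\eta$ small in terms of $\varepsilon$, and then $C$ large. The argument applies to both values of $Q_{\max}$. ∎

### A.8 Proof of Theorem 3

**Reduction to orders [3].** Fix $j$. Distinct singletons almost surely have distinct hashes. The events $\mathcal H_j(S)=\mathcal H_j(\{x\})$, for $x\in S$, are then disjoint and each has probability $1/|S|$. So $\mathcal H_j(S)$ names an element of $S$.

For $S\subseteq S'$, a collision implies that the element named by $S'$ lies in $S$. Both events have probability $|S|/|S'|$, so they coincide almost surely. Order $\Omega$ by repeatedly removing the element named by what remains. Then every set names its first element. After a uniformly random relabeling of $\Omega$, Lemma 1 applies and computes $\rho(u)$.

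**A basic inequality.** Draw $u$ elements of $\Omega$ uniformly with replacement. A sample at position $r\in\{0,\dots,D-1\}$ of order $j$ gets the time $(r+U)/D$ in bin $j$. Given the orders, the samples are independent and each time is uniform on $[0,1]$.

Let $X_1,\dots,X_k$ be the times of the first sample, and let $L_u$ be the number of bins it wins. It has mean $k/u$. Conditioned on the samples being distinct, it has the law of $L$. Hence
$$|\operatorname{Var}L_u-\operatorname{Var}L|\le k^2u^2/D.\tag{14}$$

Define
$$\Phi_u=\sum_j(1-X_j)^{u-1},\qquad\Psi=\sum_jX_j(1-X_j)^{u-2}.$$
Given the orders and the first sample, $L_u$ has mean $\Phi_u$. Under the same conditioning, the first sample wins both $j$ and $l$ with probability at least
$$(1-X_j-X_l)_+^{u-1}\ge\big[(1-X_j)(1-X_l)\big]^{u-1}-(u-1)X_jX_l\big[(1-X_j)(1-X_l)\big]^{u-2},$$
by the union bound and the convexity of $y\mapsto y_+^{u-1}$. Summing over $j\neq l$ gives
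$$\operatorname{Var}L_u\ge\frac ku-\frac k{2u-1}+\operatorname{Var}\Phi_u-(u-1)\mathbb E\Psi^2.$$
By Lemma 1, (14) and $D\ge u^6$,
$$\rho(u)\ge\frac12-\frac{u^2}k\Big(\mathbb E\Psi^2-\frac{\operatorname{Var}\Phi_u}{u-1}\Big)-O\Big(\frac k{u^3}\Big).\tag{15}$$

**Part 1.** Let $\Xi=\sum_jX_j^2(1-X_j)^{u-3}$. By Cauchy–Schwarz, $\Psi^2\le\Phi_u\Xi$. Bounding the covariance of $\Phi_u$ and $\Xi$ gives
$$\mathbb E\Psi^2\le\mathbb E\Phi_u\,\mathbb E\Xi+\frac{\operatorname{Var}\Phi_u}{u-1}+\frac{u-1}4\,\mathbb E\Xi^2.$$
As $u\to\infty$, we have $\mathbb E\Phi_u\,\mathbb E\Xi=(2+o(1))k^2/u^4$ and
$$\mathbb E\Xi^2\le k^2\int_0^1s^4(1-s)^{2u-6}ds=\Big(\frac34+o(1)\Big)\frac{k^2}{u^5}.$$
So (15) gives $\rho(u)\ge\frac12-(\frac{35}{16}+o(1))k/u^2$, uniformly in $k$.

**Part 2.** Let $\delta=(u/k)^{1/4}=o(1)$ and $u'=\lceil(1-\delta)u\rceil$, so that $u-u'\sim\delta u$. The hypothesis, Lemma 1 and (14) show that $L_u$ and $L_{u'}$ have variance $O(k/u)$. So do their conditional means $\Phi_u$ and $\Phi_{u'}$. Moreover,
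$$(1-s)^{u'-1}-(1-s)^{u-1}=\sum_{i=u'-1}^{u-2}s(1-s)^i\ge(u-u')\,s(1-s)^{u-2}.$$
Therefore
$$\|\Psi\|_2\le\frac{\|\Phi_{u'}-\Phi_u\|_2}{u-u'}\le\frac k{uu'}+O\Big(\frac{\sqrt{k/u}}{\delta u}\Big)=(1+o(1))\frac k{u^2}.$$
Substitute this into (15). ∎

### A.9 Proof of Theorem 4

We may assume that $n=\sqrt k$ is large. The pair $(P(w),P'(w))$ is uniform on $\mathbb F_n^2$, so each bin has a uniform rank and (2) applies. Each element uses every rank once. So $\sum_{j\ne l}dF_{jl}$ has density $k^2$ off the set $\mathcal D\subseteq[0,1]^2$ of equal ranks, and vanishes on $\mathcal D$.

We bound $F(s,t)$ at the times $(s,t)$ of an element $x$ in two bins. As before, $z=1-s-t$ and $\bar s=\max(s,t)$.

Suppose $s+t<1/n$. Then both bins lie on the parabola of $x$, and its two ranks sum to less than $n$. A rival that precedes $x$ in both bins has ranks no larger, and by (3) they have the same sum modulo $n$. So the ranks are equal. Two points and one slope determine a parabola, so
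$$F\le\frac1{n^2(n-1)}\le\frac2{n^3}.$$

Suppose instead that $s+t\ge1/n$, so $\bar s\ge1/(2n)$. Split according to which of the two bins lie on the rival's parabola. This gives
$$F\le\Big(\frac1n+\frac{\lceil k\bar s\rceil}k\Big)^2\le16\bar s^2.$$

Now (2) and (6) give
$$(k-1)p\le uk\iint_{[0,1]^2}z_+^{u-1}-uk\iint_{\mathcal D}z_+^{u-1}+O\Big(\frac1n\Big)+32u^2k\int_{1/(2n)}^1y^3(1-y)^{u-2}dy.$$
The first term equals $k/(u+1)$. The last is $O(ku^{-2}e^{-u/(4n)})$.

For the second term, apply (7) and (8) with $h=1$, using $u^2(s+t)^2e^{-u(s+t)}=O(e^{-us/2})$. This gives
$$uk\iint_{\mathcal D}z_+^{u-1}\ge\psi(u/k)-O(1/u)\ge\frac12-\frac{u^2}{24k^2}-O(1/u).$$
Since $u\ge n$, we have $k/(u+1)-(k-1)/u=-k/u^2+O(1/n)$. Lemma 1 now gives the stated bound.

For $\sqrt k\ll u\ll k^{3/4}$, every error term is $o(k/u^2)$. The same bound shows that $\rho$ stays bounded on $[u/2,u]$, so $\mathcal H^{\rm par}$ satisfies the hypothesis of Theorem 3(2). That theorem supplies the matching lower bound. ∎
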